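# The limit $p\to1$ in the Isotropic Material Design methods with the $L^p$ cost: the sharp rate for the compliance and non-convergence of the designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the vp-IMD and sp-IMD methods of Bołbotowski, Czarnecki and Lewiński, which minimize the compliance of an isotropic elastic body under an $L^p$ bound on its moduli. These authors conjectured that, as $p\to1$, subsequences of the optimal designs converge to solutions of the measure-valued Isotropic Material Design (IMD) problem. We confirm this when the clamped set is compact and has no isolated part of zero area, and we show that the passage to subsequences cannot be removed. In dimensions $d=2,3$ there are $C^\infty$ domains, loaded by one point force, in which the optimal design alternates indefinitely between a tie and a strut. Every solution of the IMD problem is then a limit point. For measure loads, and clamped sets that satisfy a density condition, we prove that the minimal compliance exceeds its limit by a relative amount of at most $(d-1+o(1))(p-1)\log\frac1{p-1}$. An example shows that the constant $d-1$ is optimal.

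## 1. Introduction

### 1.1. On approximating the Isotropic Material Design problem

The IMD method [2] distributes the bulk modulus $k$ and the shear modulus $\mu$ so as to minimize the compliance, for a given integral of the trace of the Hooke tensor. Its solutions are measures [3]. They may contain bars, and they need not be unique.

Bołbotowski, Czarnecki and Lewiński [1] replaced the integral by two kinds of $L^p$ norms. The resulting vp-IMD and sp-IMD methods produce functions instead of measures, and the vp-IMD design is unique. They propose to approximate the IMD problem by taking $p$ close to $1$. Their Conjecture 6.3 states that the minimal compliances converge, and that the designs, stresses and displacements converge along subsequences. Our aim is to determine how far this statement can be improved.

### 1.2. On the earlier convergence results

Power-law approximations of problems with linear growth were used by Evans and Gangbo [5] and by Barrett and Prigozhin [7] for the Monge–Kantorovich equations. The closest work is that of Bouchitté, Buttazzo and De Pascale [6]. They approximate the optimal mass distributions of [4], both in conductivity and in elasticity, and suggest that the approximation provides a selection criterion when the solution is not unique. General convex costs for conductors are studied in [8].

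Rates of the form $\epsilon\log(1/\epsilon)$, with constants that reflect a dimension, are known for entropic optimal transport; see [9], and [10] for sharper asymptotics. We know of no corresponding result, and of no example of non-convergence, for the elastic design problems.

### 1.3. Three results on the limit $p\to1$

The following statements hold for both methods and for $d=2,3$, under the conventions of Section 1.4.

I. The conjecture is true (Theorem 3.1). This part adapts the approach of [6], and we need it for the other two.

II. If the load is a measure and the clamped set satisfies the density condition (2.1), the relative excess of the minimal compliance is at most $(d-1+o(1))(p-1)\log\frac1{p-1}$ (Theorem 4.1). Equality holds in Example 4.2.

III. For a generic member of an explicit family of smooth domains, with one point force, the designs do not converge. Their limit points fill the whole solution set of the IMD problem (Theorem 5.5).

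Statement III is the main result, and its mechanism is as follows. For $p$ near $1$, a bar in the interior spreads over a width of order $\sqrt{p-1}$. A bar pressed against a free boundary cannot spread on one side without creating a bending moment. Its width in the normal direction is then only of order $p-1$, which is more expensive. We let the boundary approach two competing bars in turn, at ever smaller scales.

Alternating scales are a known source of non-convergence of Gibbs measures at zero temperature [11]. We also use the logarithmic cut-off of Ahlfors [12] and the hole-filling argument of Widman [13].

### 1.4. Conventions, notation and the design problems

The domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is bounded, connected and Lipschitz. The clamped set $\Gamma_0\subset\partial\Omega$ is non-empty and compact, and each of its non-empty relatively open subsets has positive surface measure. Thus a continuous field that vanishes a.e. on $\Gamma_0$ vanishes on all of it. We write $D(x)=\operatorname{dist}(x,\Gamma_0)$.

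Let $V^s$ and $\mathcal V$ consist of the fields in $W^{1,s}(\Omega;\mathbb R^d)$ and in $C^\infty(\overline\Omega;\mathbb R^d)$, respectively, that vanish on $\Gamma_0$. Put $V^\infty=\bigcap_{s<\infty}V^s$. The load $f$ belongs to $(W^{1,q_0})^*$ for some $q_0\in(d,\infty)$ and does not vanish identically on $\mathcal V$. We set
$$r=\frac{2p}{p+1},\qquad q=\frac r{r-1}=\frac{2p}{p-1},$$
and consider only $p$ with $q\ge\max\{q_0,2d\}$.

Let $b=d(d+1)/2$ and $\beta^2=b-1$. For a symmetric tensor put
$$\rho_1(\tau)=|\operatorname{tr}\tau|/\sqrt d,\qquad \rho_2(\tau)=\|\operatorname{dev}\tau\|/\beta,$$
where $\|\cdot\|$ is the Euclidean norm. The norms $N=\rho_1+\beta^2\rho_2$ and $N^*=\max\{\rho_1,\rho_2\}$ are mutually dual.

**The $L^p$ problems.** Fix $E_0>0$ and let $\Lambda_p=|\Omega|^{1/p}E_0$. The compliance is minimized under $\|(dk,\beta^{2/p}2\mu)\|_p\le\Lambda_p$ in the vp-IMD method, and under $\|dk+2\beta^2\mu\|_p\le\Lambda_p$ in the sp-IMD method. For sp-IMD put $N_p=N$ and $N_p^*=N^*$. For vp-IMD put
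$$N_p=(\rho_1^r+\beta^2\rho_2^r)^{1/r},\qquad N_p^*=(\rho_1^q+\beta^2\rho_2^q)^{1/q}.$$
(The dual norm is printed in [1, Section 4.2] with the weight $\beta^{q-2}$. Hölder's inequality gives $\beta^{2-q}$, as above.) In both cases
$$b^{-1/q}N\le N_p\le N,\qquad N^*\le N_p^*\le b^{1/q}N^*. \tag{1.1}$$

Let $\Sigma_f$ be the set of symmetric $\tau\in L^r$ with $\int\tau\cdot\varepsilon(v)\,dx=f(v)$ for all $v\in V^q$. By [1, Theorems 3.2, 3.3 and 4.1], the minimal compliance is $\hat{\mathcal C}_p=z_p^2/\Lambda_p$, where
$$z_p=\min_{\tau\in\Sigma_f}\|N_p(\tau)\|_r=\max\big\{f(v):v\in V^q,\ \|N_p^*(\varepsilon(v))\|_q\le1\big\}. \tag{1.2}$$
The optimal designs are exactly those obtained from the minimizers $\tau_p$ by
$$(dk_p,2\mu_p)=\Lambda_pz_p^{r-2}\times\begin{cases}(\rho_1^{2-r},\rho_2^{2-r})(\tau_p)&\text{for vp-IMD},\\ N(\tau_p)^{1-r}(\rho_1,\rho_2)(\tau_p)&\text{for sp-IMD}.\end{cases} \tag{1.3}$$
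The displacement $v_p$ is any maximizer of $f(v)-\frac1q\int N_p^*(\varepsilon(v))^q\,dx$. By homogeneity,
$$f(v_p)=\int N_p^*(\varepsilon(v_p))^q\,dx=z_p^r. \tag{1.4}$$

**The IMD problem.** Here $k,\mu$ are positive measures on $\overline\Omega$, the total mass of $dk+2\beta^2\mu$ is at most $\Lambda_1$, and the compliance $\mathcal C(k,\mu)$ is defined by testing with $\mathcal V$. Let $\Sigma\mathcal M_f$ be the set of symmetric tensor measures on $\overline\Omega$ with $\int\tau\cdot\varepsilon(v)=f(v)$ for all $v\in\mathcal V$. The Hahn–Banach theorem gives
$$Z_1:=\min_{\tau\in\Sigma\mathcal M_f}\int N(\tau)=\sup\{f(v):v\in\mathcal V,\ N^*(\varepsilon(v))\le1\}\in(0,\infty). \tag{1.5}$$
The minimal compliance is $\hat{\mathcal C}_1=Z_1^2/\Lambda_1$, and the optimal designs are exactly
$$(dk,2\mu)=\frac{\Lambda_1}{Z_1}(\rho_1,\rho_2)(\tau),\qquad\tau\text{ a minimizer in (1.5)}; \tag{1.6}$$
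see [3] and [1, Section 6.2]. Indeed, if $\mathcal C(k,\mu)<\infty$, Riesz's theorem gives $\tau\in\Sigma\mathcal M_f$ with complementary energy $\mathcal C(k,\mu)$. The Schwarz inequality yields $(\int N(\tau))^2\le\Lambda_1\mathcal C(k,\mu)$, and (1.6) is the case of equality.

The limit problem for the displacements is
$$\max\{f(v):v\in V^\infty,\ N^*(\varepsilon(v))\le1\text{ a.e.}\}. \tag{1.7}$$

Constants denoted by $C$ never depend on $p$.

## 2. Auxiliary analytical results

### 2.1. Displacements with controlled strain

In Section 4 we shall assume the *density condition*: for some $c_0>0$,
$$\mathcal H^{d-1}(\Gamma_0\cap B(x,t))\ge c_0t^{d-1}\qquad\text{for all }x\in\Gamma_0,\ 0<t\le1. \tag{2.1}$$

**Lemma 2.1.** *Let $2d\le q\le\infty$, and let $v\in V^q$ satisfy $\|\varepsilon(v)\|_q\le1$. Then, with $C$ independent of $q$ and $v$,*
$$|v(x)-v(y)|\le Ct^{1-d/q}\log(1/t)\qquad\text{whenever }|x-y|\le t\le\tfrac12. \tag{2.2}$$
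*If (2.1) holds, then also*
$$|v(x)|\le C\,D(x)^{1-d/q}. \tag{2.3}$$

*Proof.* The Korn and Morrey inequalities in $V^{2d}$ give $|v|\le C$, so only small scales matter.

For $x\in\overline\Omega$ and $t\le t_0(\Omega)$, the set $\Omega\cap B(x,t)$ lies in a subdomain of $\Omega$ that has diameter at most $Ct$ and is star-shaped with respect to a ball of radius $t$. On such domains the Korn and Morrey inequalities in $W^{1,2d}$ hold with uniform scale-invariant constants (see [14] for the former). Together with Hölder's inequality they give a rigid motion $R_t$ such that
$$|v-R_t|\le Ct^{1-d/q}\qquad\text{on }\overline\Omega\cap B(x,t).$$
This set contains a ball of radius comparable to $t$, so $|\nabla R_t-\nabla R_{2t}|\le Ct^{-d/q}$. Summing over dyadic scales gives $|\nabla R_t|\le Ct^{-d/q}\log(1/t)$, and (2.2) follows.

Now assume (2.1), and center the ball $B$ of radius $t$ at a point of $\Gamma_0$. Let $R\ne0$ be a rigid motion and let $\eta\le\frac12$. The part of $B$ where $|R|\le\eta\sup_B|R|$ lies within distance $C\eta t$ of a point ($d=2$) or a line ($d=3$). It therefore meets $\partial\Omega$ in measure at most $C\eta t^{d-1}$, and for a fixed small $\eta$ it cannot contain $\Gamma_0\cap B$. Hence
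$$\sup_B|R_t|\le C\sup_{\Gamma_0\cap B}|R_t|\le Ct^{1-d/q}.$$
Taking $t=2D(x)$ and centering $B$ at a point of $\Gamma_0$ nearest to $x$ gives (2.3). ∎

### 2.2. Smoothing

Since $\Omega$ is Lipschitz, there are a finite smooth partition of unity $\{\chi_i\}$ on $\overline\Omega$ and smooth probability densities $\phi_i$, supported in the open unit ball, with the following property: $x+h\operatorname{supp}\phi_i\subset\Omega$ for $x\in\overline\Omega\cap\operatorname{supp}\chi_i$ and all small $h$. Define
$$S_hu(x)=\sum_i\chi_i(x)\int u(x+hz)\phi_i(z)\,dz .$$
Then $S_hv$ is smooth on $\overline\Omega$, and $S_hv\to v$ in $W^{1,s}$ if $v\in W^{1,s}$ with $s<\infty$. Suppose $v$ has modulus of continuity $\omega$. Since $\sum_i\nabla\chi_i=0$,
$$|S_hv-v|\le\omega(h),\qquad N^*(\varepsilon(S_hv))\le S_h[N^*(\varepsilon(v))]+C\omega(h). \tag{2.4}$$

**Lemma 2.2.** *Let $v\in V^\infty$ and $G\in C(\overline\Omega)$ satisfy $N^*(\varepsilon(v))\le G$ a.e. Then $f(v)\le\int G\,N(\tau)$ for every $\tau\in\Sigma\mathcal M_f$.*

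*Proof.* By (2.2), $|v|\le CD\log(1/D)$ near $\Gamma_0$. Let $\eta_n=1$ where $D\ge\exp(-e^n)$, let $\eta_n=0$ where $D\le\exp(-e^{2n})$, and let $\eta_n=2-\frac1n\log\log(1/D)$ in between. Then $|\nabla\eta_n||v|\le C/n$. Consequently $\eta_nv\to v$ in $W^{1,q_0}$ and $N^*(\varepsilon(\eta_nv))\le G+C/n$.

For small $h$ the field $S_h(\eta_nv)$ belongs to $\mathcal V$. Test $\tau$ with it, apply (2.4), and let $h\to0$ and then $n\to\infty$. ∎

### 2.3. The strain in a bar

Put $P=e_1\otimes e_1$ and $\gamma=N(P)=(1+\beta\sqrt{d-1})/\sqrt d$. The strain dual to the uniaxial stress $P$ is
$$E=\frac{I}{\sqrt d}+\beta\frac{\operatorname{dev}P}{\|\operatorname{dev}P\|}=\sum_{j=2}^dE_j,\qquad E_j=\frac{\gamma}{d-1}\big(P-\kappa^2e_j\otimes e_j\big).$$
Here $\kappa=\sqrt2-1$ for $d=2$, and $\kappa^2=(\sqrt{10}-2)/(\sqrt{10}+1)$ for $d=3$. In both cases $0<\kappa<1$.

**Lemma 2.3.** *If $|\lambda|\le1$ and $A$ is symmetric with zero diagonal, then*
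$$N^*(E-\lambda P+A)\le1-\tfrac13\lambda_++\lambda_-+\|A\|^2. \tag{2.5}$$
*For $d=3$, the norms $N^*(E_2)$, $N^*(E_3)$ and $N^*(E_2-E_3)$ are less than $0.6$.*

*Proof.* For the tensor in (2.5),
$$\rho_1=1-\lambda/\sqrt d,\qquad\rho_2^2=(1-\theta_d\lambda)^2+\|A\|^2/\beta^2,$$
where $\theta_2=\frac12$ and $\theta_3=\sqrt{2/15}>\frac13$. Now use $\sqrt{u^2+s^2}\le u+s^2$ for $u\ge\frac12$.

For $d=3$ we have $\rho_1(E_j)=\frac12$, $\rho_1(E_2-E_3)=0$, $\|E_j\|<1.25$, $\|E_2-E_3\|<0.5$ and $\beta=\sqrt5$. ∎

## 3. Convergence along subsequences

**Theorem 3.1.** *For either method, $\hat{\mathcal C}_p\to\hat{\mathcal C}_1$ as $p\to1$. Every sequence $p\to1$, with any choice of solutions, has a subsequence along which*
$$\tau_p\,dx\overset*\rightharpoonup\hat\tau,\qquad(k_p,\mu_p)\,dx\overset*\rightharpoonup(\hat k,\hat\mu),\qquad v_p\to\hat v\ \text{ uniformly on }\overline\Omega .$$
*Here $\hat\tau$ solves (1.5), $(\hat k,\hat\mu)$ is the IMD solution (1.6) associated with $\hat\tau$, and $\hat v$ solves (1.7).*

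*Proof.* Korn's inequality in $V^{q_0}$ and (1.2) show that $z_p$ is bounded. Since $\tau_p\,dx\in\Sigma\mathcal M_f$, (1.1) and Hölder's inequality give
$$Z_1\le\int N(\tau_p)\,dx\le(b|\Omega|)^{1/q}z_p. \tag{3.1}$$

By (1.4), $\|N^*(\varepsilon(v_p))\|_q\le z_p^{r/q}\to1$. A subsequence of $v_p$ therefore converges weakly in every $W^{1,s}$, and uniformly, to a field $\hat v$ admissible in (1.7). Lemma 2.2 with $G=1$ bounds the value of (1.7) by $Z_1$. Hence $z_p^r=f(v_p)\to f(\hat v)\le Z_1$. With (3.1), this shows that $z_p\to Z_1$, that $\hat v$ is optimal, and that $\int N(\tau_p)\,dx\to Z_1$.

Any weak-* limit $\hat\tau$ of the stresses is thus optimal, and no mass is lost in the limit. By lower semicontinuity, $\rho_i(\tau_p)\,dx\overset*\rightharpoonup\rho_i(\hat\tau)$ for $i=1,2$.

It remains to identify the designs. For $t\ge0$ and $1<r\le\frac32$,
$$|t^{2-r}-t|\le t^r-t+2(r-1).$$
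For $t\ge1$ this follows from the inequality of the means. For $t\le1$ it follows from $t^{2-r}-t^r\le2(r-1)t^{1/2}\log(1/t)$.

Apply it to $\rho_1(\tau_p)$ and $\rho_2(\tau_p)$, with weights $1$ and $\beta^2$, for vp-IMD, and to $N(\tau_p)$ for sp-IMD. In both cases the integral of the right-hand side is $z_p^r-\int N(\tau_p)\,dx+O(r-1)$, which tends to $0$. So (1.3) differs from $\frac{\Lambda_1}{Z_1}(\rho_1,\rho_2)(\tau_p)$ by a quantity that tends to $0$ in $L^1$. ∎

## 4. The rate of convergence of the minimal compliance

Observe first that
$$\frac{\hat{\mathcal C}_p}{\hat{\mathcal C}_1}=|\Omega|^{2/q}\Big(\frac{z_p}{Z_1}\Big)^2,\qquad\frac{2\log q}{q}\sim(p-1)\log\frac1{p-1}. \tag{4.1}$$

### 4.1. The general estimate

**Theorem 4.1.** *Let $f$ be a finite vector measure on $\overline\Omega$, and assume (2.1). Then, for either method, as $p\to1$,*
$$b^{-(p-1)/p}\le\frac{\hat{\mathcal C}_p}{\hat{\mathcal C}_1}\le1+(d-1+o(1))\,(p-1)\log\frac1{p-1}. \tag{4.2}$$

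*Proof.* The lower bound follows from (3.1). For the upper bound fix a minimizer $\tau$ in (1.5), and put $m=N(\tau)$ and $M(t)=m(\{D\le t\})$. Let $\zeta_t$ be a smooth cut-off with values in $[0,1]$, equal to $1$ on $\{D\le t\}$ and to $0$ on $\{D\ge2t\}$, with $|\nabla\zeta_t|\le C/t$.

*Step 1: the mass near $\Gamma_0$.* Take a maximizing sequence $v_n\in\mathcal V$ in (1.5). The measures $m-\tau\cdot\varepsilon(v_n)$ are non-negative, and their masses tend to $0$. By (2.3), $|v_n|\le CD$. Testing $\tau$ with $\zeta_tv_n$ and letting $n\to\infty$ gives
$$M(t)\le Ct+C\big(M(2t)-M(t)\big).$$
Hence $M(t)\le\theta M(2t)+t$ with $\theta=C/(C+1)<1$. By iteration,
$$M(t)\le Ct^\alpha\qquad\text{for some }\alpha\in(0,\tfrac12]. \tag{4.3}$$

*Step 2: the dimension of $m$.* We claim that
$$\limsup_{h\to0}\,m(B(x,h))/h<\infty\qquad\text{for }m\text{-a.e. }x. \tag{4.4}$$
The set where (4.4) fails is $\mathcal H^1$-null [15, Theorem 2.56], and $m(\Gamma_0)=0$ by (4.3). So it suffices to show that $m(K)=0$ for every compact $\mathcal H^1$-null set $K$ disjoint from $\Gamma_0$.

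The projection $K_j$ of $K$ on the $j$-th axis is Lebesgue-null. Choose smooth functions $H_n$ tending uniformly to $0$, with $0\le H_n'\le1$ and $H_n'\to1_{K_j}$ pointwise. Test $\tau$ with $\varphi(x)H_n(x_j)e_i$, where $\varphi\in C_c^\infty(\mathbb R^d\setminus\Gamma_0)$. Since $f$ is a measure, the limit is $\int_{\{x_j\in K_j\}}\varphi\,\tau_{ij}=0$. Thus $|\tau_{ij}|(K)=0$ for all $i,j$.

*Step 3: smoothing at two scales.* Fix a small $t>0$. For large $q$ put $h=1/(q\log q)$ and $h_1=q^{-1/\alpha}$. Let $v$ be a maximizer in (1.2) and put $w=N^*(\varepsilon(v))$, so that $\|w\|_q\le1$. Define
$$\tilde v=(1-\zeta_t)S_hv+(\zeta_t-\zeta_{h_1})S_{h_1}v\in\mathcal V .$$
By (2.2), the modulus of continuity of $v$ is at most $C/q$ at both scales. By (2.3), $|v|+|S_{h_1}v|\le Ch_1$ on $\{D\le2h_1\}$. Therefore $|\tilde v-v|\le C/q$, and (2.4) gives
$$N^*(\varepsilon(\tilde v))\le(1-\zeta_t)S_hw+\zeta_tS_{h_1}w+\frac{C_t}q+C\,1_{\{D\le2h_1\}} .$$

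Let $S_h^*$ be the adjoint of $S_h$. It preserves the mass of a positive measure $\nu$, and $0\le S_h^*\nu(y)\le Ch^{-d}\nu(B(y,h))$. Put
$$m'=S_h^*((1-\zeta_t)m),\qquad m''=S_{h_1}^*(\zeta_tm).$$
Their masses do not depend on $q$ and add up to $Z_1$. Testing $\tau$ with $\tilde v$, and using $M(2h_1)\le C/q$, we obtain
$$z_p=f(v)\le\int w\,(m'+m'')\,dx+\frac{C_t}q\le\|m'\|_r+\|m''\|_r+\frac{C_t}q .$$

From $\|m''\|_\infty\le Ch_1^{-d}\|m''\|_1$ we get
$$\|m''\|_r\le\|m''\|_1\Big(1+\big(\tfrac d\alpha+o(1)\big)\frac{\log q}q\Big).$$
For the other term,
$$\|m'\|_r^r=\int S_h[(m')^{r-1}]\,(1-\zeta_t)\,dm\le\int\Theta_q^{\,r-1}(1-\zeta_t)\,dm,\qquad\Theta_q(x)=Ch^{-d}m(B(x,2h)).$$
The functions $\frac q{\log q}(\Theta_q^{\,r-1}-1)$ are uniformly bounded above. By (4.4), their upper limit is at most $d-1$ for $m$-a.e. $x$. Fatou's lemma now gives
$$\|m'\|_r\le\|m'\|_1\Big(1+(d-1+o(1))\frac{\log q}q\Big).$$
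Altogether,
$$\limsup_{q\to\infty}\frac q{\log q}(z_p-Z_1)\le(d-1)Z_1+\frac d\alpha M(2t).$$
Let $t\to0$ and use (4.1). ∎

### 4.2. Optimality of the constant

**Example 4.2 (a bar along an edge).** Let $\Omega=(0,L)\times(0,1)^{d-1}$, with $L$ large, be clamped on the face $x_1=0$. Take a non-zero function $F\ge0$ in $C_c^\infty(L-1,L)$ and put
$$f(v)=-\int F'(x_1)\,v_1(x_1e_1)\,dx_1 .$$
For $d=2$ this is a smooth tangential traction. For $d=3$ it is a load along an edge. The bar with axial force $F$ is statically admissible, so $Z_1\le\gamma\int F$.

Choose a smooth $W(x_1)$ that vanishes near $0$, with $0\le W''\le1$, $W''=1$ on $[L-1,L]$, and $|W'''|\le C/L$. With $y=x_2+\dots+x_d$, set
$$v_1=(\gamma-\tfrac y2)W',\qquad v_j=\tfrac12W-\tfrac{\gamma\kappa^2}{d-1}x_jW''\quad(j\ge2).$$
Then $\varepsilon(v)=W''(E-\frac y2P)+A$ with $\|A\|\le Cy/L$. By (2.5) and the triangle inequality, $N^*(\varepsilon(v))\le1-y/12$ once $L$ is large. Since $f(v)=\gamma\int F$, it follows that $Z_1=f(v)$. Moreover,
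$$\int N_p^*(\varepsilon(v))^q\,dx\le bL\,(12/q)^{d-1}.$$
By (1.2), $z_p\ge Z_1\big(1+(d-1)\frac{\log q}q-\frac Cq\big)$. Hence, for both methods, the right-hand inequality in (4.2) is an asymptotic equality.

## 5. Non-convergence of the optimal designs

### 5.1. The data and the solutions of the IMD problem

Write $x=(x_1,x')$. Fix a convex $C^\infty$ domain $\Omega_0$ with
$$(-2,2)^{d-1}\times(0,\tfrac12)\subset\Omega_0\subset(-3,3)^{d-1}\times(0,\tfrac12).$$
Consider the set of profiles
$$\mathcal G=\{g\in C^\infty(\mathbb R):\ g\ge0,\ |g'|\le1,\ g=0\text{ outside }(-1,1)\}.$$
It is completely metrizable in the $C^\infty$ topology.

For $d=2$ put $\varsigma=1$. For $d=3$ let $\varsigma=\varsigma(x_2)$ be a fixed function in $C_c^\infty(-2,2)$ with values in $[0,1]$, equal to $1$ on $[-1,1]$. Each $g\in\mathcal G$ defines the $C^\infty$ domain
$$\Omega=\Omega_0\cup\{-g(x_1)\varsigma<x_d\le0\}.$$
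The clamped set is
$$\Gamma_0=\{x_2=0,\ 1\le|x_1|\le2\}\ \ (d=2),\qquad\Gamma_0=\{x_3=0,\ 1+|x_2|\le|x_1|\le2\}\ \ (d=3).$$
The load is the unit force $e_1$ at the origin, that is, $f(v)=v_1(0)$. In this section the constants $c$ and $C$ depend only on $d$, and in particular not on $g$.

Let $\tau\in\Sigma_f$. Testing with $\varphi(x_1)e_1$, $\varphi\in C_c^\infty(-1,1)$, shows that there is a number $T(\tau)$ with
$$\int\tau_{11}(x_1,x')\,dx'=T(\tau)-1_{\{x_1>0\}}\qquad\text{for a.e. }x_1\in(-1,1). \tag{5.1}$$
It is the share of the force transmitted to the left support.

**Lemma 5.1.** *There is $c>0$ such that the following holds for every $g\in\mathcal G$.*

*(i) There is a Lipschitz field $v$, vanishing on $\Gamma_0$, with $f(v)=\gamma$ and $N^*(\varepsilon(v))\le1-c|x'|^2$.*

*(ii) Let $0<\ell\le\frac12$ and $J=[-1,-1+\ell]$. If $g\le1/q$ on $J$, there is such a field with*
$$N^*(\varepsilon(v))\le1-c\big(|x'|^2+|x_d|1_J(x_1)\big)+1/q .$$

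*Proof.* For (i) take $J=\emptyset$ in what follows. Put $\psi(\xi)=(1-|\xi|)_+$ and $\xi_j=x_1+\kappa x_j$ for $j\ge2$. Let $w$ solve $w''=1_J$ with $w(\pm1)=0$. Let $\bar x_1$ be the point of $[-1-\kappa x_d,\,1-\kappa x_d]$ nearest to $x_1$, and put
$$u=-x_d\,w'(\bar x_1)\,e_1+w(\bar x_1)\,e_d .$$
The field $u$ has Lipschitz constant at most $C$ and vanishes on $\Gamma_0$. In the strip $|\xi_d|<1$ it describes bending:
$$\varepsilon(u)=-x_d1_J(x_1)P .$$
For a small constant $a>0$, define
$$v=\frac\gamma{d-1}\sum_{j=2}^d\psi(\xi_j)(e_1-\kappa e_j)-a\,\psi(\xi_d)|x'|^2e_1+a\,u .$$
On $\Gamma_0$ all $|\xi_j|\ge1$, so $v$ vanishes there. Also $f(v)=\gamma$. The strain of the first sum is $\sum_j\psi'(\xi_j)E_j$.

Let $U_\pm$ be the part of $\Omega$ where $\psi'(\xi_j)=\pm1$ for all $j$. On $U_-$ we have $\xi_d>0$, hence $x_1>-\frac12$ and $x_1\notin J$. Therefore, on $U_\pm$,
$$\pm\varepsilon(v)=E-\lambda P+A,\qquad\lambda=a\big(|x'|^2+x_d1_J\big),$$
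where $A$ has zero diagonal and $\|A\|\le Ca|x'|$.

Put $\lambda_0=a(|x'|^2+|x_d|1_J)$. In case (i), $\lambda=\lambda_0$. In case (ii), $x_d\ge-1/q$ whenever $x_1\in J$, so $\lambda\ge\lambda_0-2a/q$. For small $a$, (2.5) gives $N^*(\varepsilon(v))\le1-\lambda_0/6$ in case (i), and the same bound with $1/q$ added in case (ii).

Almost everywhere outside $U_+\cup U_-$, the strain of the first sum is $0$ or, when $d=3$, one of $\pm E_2$, $\pm E_3$, $\pm(E_2-E_3)$. By Lemma 2.3, $N^*(\varepsilon(v))\le0.6+Ca\le1-\lambda_0/6$ there, for small $a$. Take $c=a/6$. ∎

**Proposition 5.2.** *For every $g\in\mathcal G$ we have $Z_1=\gamma$, and the minimizers in (1.5) are exactly*
$$\tau^T=P\,\big(T\,\mathcal H^1|_{[-e_1,0]}-(1-T)\,\mathcal H^1|_{[0,e_1]}\big),\qquad0\le T\le1 .$$

*Proof.* Each $\tau^T$ is admissible and has cost $\gamma$. Lemmas 2.2 and 5.1(i) give $\int(1-c|x'|^2)N(\tau)\ge\gamma$ for all $\tau\in\Sigma\mathcal M_f$. So $Z_1=\gamma$, and every minimizer is carried by the axis $x'=0$.

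Test a minimizer with $x_j\varphi(x_1)e_i$, where $j\ge2$ and $\varphi\in C_c^\infty(-1,1)$. This gives $\tau e_j=0$ over $(-1,1)$. Testing with $\varphi(x_1)e_1$ then shows that $\tau=\tau^T$ over $(-1,1)$ for some real $T$. That part alone costs $\gamma(|T|+|1-T|)$. Hence $T\in[0,1]$, and $\tau$ has no other part. ∎

We call $\tau^1$ the *tie* and $\tau^0$ the *strut*. By (1.6), their designs are carried by segments that share only the origin.

### 5.2. The cost of a strut that has room to spread

**Lemma 5.3.** *Let $0<\delta\le\frac12$, and suppose that $g\ge q^{-1/2}$ on $[0,1-\delta]$. Then*
$$z_p\le\gamma+(d-1)\gamma(1+3\delta)\frac{\log q}{2q}+\frac Cq .$$

*Proof.* Let $v\in V^q$ satisfy $\|N^*(\varepsilon(v))\|_q\le1$, and put $L=1-\delta$. Since $v(e_1)=0$,
$$f(v)=\big[v_1(0)-v_1(Le_1)\big]+\big[v_1(Le_1)-v_1(e_1)\big].$$

*The first bracket.* Put $h(x_1)=q^{-1/2}x_1(L-x_1)$. For $y\in(-1,1)^{d-1}$, the parabola $x'=h(x_1)y$, $0<x_1<L$, lies in $\Omega$ and has tangent $t=(1,h'y)$. Along it, for smooth $v$,
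$$\frac d{dx_1}(t\cdot v)=(t\otimes t)\cdot\varepsilon(v)+h''\sum_{j\ge2}y_jv_j .$$
Integrate in $x_1$ and average over $y$. The end terms containing $y$ cancel, and
$$\int_{-1}^1y_jv_j\,dy_j=\frac h2\int_{-1}^1(1-y_j^2)\,\varepsilon_{jj}(v)\,dy_j .$$
We obtain $v_1(Le_1)-v_1(0)=\int\sigma\cdot\varepsilon(v)\,dx$, where
$$\sigma=(2h)^{1-d}\Big(t\otimes t+\frac{hh''}2\sum_{j\ge2}(1-y_j^2)\,e_j\otimes e_j\Big)$$
on the union of the parabolas, and $\sigma=0$ elsewhere.

Since $N(t\otimes t)=\gamma|t|^2$ and $h'^2+|hh''|\le C/q$, we have $N(\sigma)\le\gamma(1+C/q)(2h)^{1-d}$. Also $(d-1)(r-1)<\frac12$, because $q\ge2d$. Therefore
$$\|N(\sigma)\|_r\le\gamma\Big(1+\frac Cq\Big)\Big(\int_0^L(2h)^{-(d-1)(r-1)}dx_1\Big)^{1/r}\le\gamma L\,q^{(d-1)/(2q)}+\frac Cq .$$
By density the identity extends to $v\in W^{1,q}$. The last expression thus bounds the first bracket.

*The second bracket.* Apply the Korn and Morrey inequalities in $W^{1,2d}$ on the fixed box $(-2,2)^{d-1}\times(0,\frac12)$. They show that $v$ is $\frac12$-Hölder there with constant $C$. Average over the segments parallel to $e_1$ in $Q=(L,1)\times(0,q^{-2})^{d-1}$, and use $|\varepsilon_{11}|\le\gamma N^*(\varepsilon)$. The second bracket is then at most
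$$q^{2(d-1)}\int_Q|\varepsilon_{11}(v)|\,dx+\frac Cq\le\gamma\,\delta^{1/r}q^{2(d-1)/q}+\frac Cq\le\gamma\,\delta\,q^{2(d-1)/q}+\frac Cq .$$
Add the two bounds, expand the powers of $q$, and use (1.1) and (1.2). ∎

### 5.3. The cost of a tie pressed against the boundary

**Lemma 5.4.** *Let $0<\ell\le\frac12$, and suppose that $g\le1/q$ on $J=[-1,-1+\ell]$. Then every $\tau\in\Sigma_f$ satisfies*
$$\frac1r\int N(\tau)^r\,dx\ge\gamma+\big((d-1)\gamma+\ell\,|T(\tau)|\big)\frac{\log q}{2q}-\frac Cq .$$

*Proof.* Take $v$ from Lemma 5.1(ii) and put
$$G=1-c\big(|x'|^2+|x_d|1_J\big)+\frac1q+(d-1+1_J)\frac{\log q}{2q}.$$
Then $G\ge0$, and $G^q\le e^{q(G-1)}$. Integrating separately over $x_1\notin J$ and $x_1\in J$,
$$\int G^q\,dx\le Cq^{(d-1)/2}\,q^{-(d-1)/2}+Cq^{d/2}\,q^{-(d-2)/2}\,q^{-1}\le C .$$
Young's inequality $\frac1rN^r\ge NG-\frac1qG^q$ now gives
$$\frac1r\int N(\tau)^r\,dx\ge\int\tau\cdot\varepsilon(v)\,dx+\frac{\log q}{2q}\int(d-1+1_J)N(\tau)\,dx-\frac Cq .$$
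The first integral on the right equals $f(v)=\gamma$. Moreover $\int N(\tau)\,dx\ge Z_1=\gamma$. Finally, $N(\tau)\ge|\tau_{11}|$ because $N^*(P)\le1$, so (5.1) gives $\int1_JN(\tau)\,dx\ge\ell|T(\tau)|$. ∎

Suppose that the hypotheses of Lemmas 5.3 and 5.4 both hold. Then $z_p\le C$, and (1.1) gives $\frac1r\int N(\tau_p)^r\,dx\le z_p+C/q$. Comparing the two lemmas, we find that every optimal stress of either method satisfies
$$|T(\tau_p)|\le\frac C\ell\Big(\delta+\frac1{\log q}\Big). \tag{5.2}$$
Reflect in $x_1=0$ and change the sign of the stress. This preserves the load and replaces $T$ by $1-T$. Under the reflected hypotheses, (5.2) therefore holds for $|1-T(\tau_p)|$.

### 5.4. The set of limit designs

**Theorem 5.5.** *Let $d=2$ or $d=3$. There is a dense $G_\delta$ subset $\mathcal G_0$ of $\mathcal G$ such that, for every $g\in\mathcal G_0$ and for either method, the following statements hold.*

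*(i) Along one sequence $p\to1$, all optimal designs converge weakly-\* to the design of the strut. Along another, they all converge to the design of the tie.*

*(ii) Every solution of the IMD problem is the weak-\* limit of optimal designs $(k_{p_n},\mu_{p_n})$ for some sequence $p_n\to1$.*

*Proof.* *Step 1: the choice of $g$.* Let $\mathcal O_n$ be the set of $g\in\mathcal G$ for which there exist $q>\max\{n,2d\}$ and $\ell,\delta\in(0,\frac12]$ with
$$g<\frac1q\ \text{ on }[-1,-1+\ell],\qquad g>q^{-1/2}\ \text{ on }[0,1-\delta],\qquad\frac1\ell\Big(\delta+\frac1{\log q}\Big)<\frac1n .$$
This set is open.

To see that it is dense, take $g\in\mathcal G$. After multiplying by a constant slightly below $1$, we may assume that $\max|g'|<1$. All derivatives of $g$ vanish at $-1$. Hence multiplication by a rescaled cut-off that vanishes on $[-1,-1+\ell]$ changes $g$ arbitrarily little in $C^\infty$ when $\ell$ is small. Next add a small multiple of a smooth function that is positive on $(-\frac12,1)$ and zero elsewhere. The new profile vanishes on $[-1,-1+\ell]$ and is positive on $[0,1)$. Choosing first $\delta$ small and then $q$ large shows that it belongs to $\mathcal O_n$.

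Let $\mathcal O_n'$ be the reflection of $\mathcal O_n$. By Baire's theorem, $\mathcal G_0=\bigcap_n(\mathcal O_n\cap\mathcal O_n')$ is a dense $G_\delta$ set.

*Step 2: proof of (i).* Let $g\in\mathcal G_0$. By (5.2) and its reflection, there are exponents $p_n',p_n''\to1$ such that all optimal stresses satisfy
$$|T(\tau_{p_n'})|\le C/n,\qquad|1-T(\tau_{p_n''})|\le C/n. \tag{5.3}$$
Consider any sequence $p\to1$ along which $T(\tau_p)\to T$. By Theorem 3.1 and Proposition 5.2, every weak-* limit point of $\tau_p$ belongs to the family of that proposition. By (5.1), it equals $\tau^T$. Theorem 3.1 then shows that the designs converge to the design (1.6) of $\tau^T$. This proves (i).

*Step 3: dependence on $p$.* Let $p_j\to p>1$. We claim that a subsequence of any optimal stresses $\tau_{p_j}$ converges weakly in $L^1$ to an optimal stress for $p$.

A subsequence of the maximizers in (1.2) converges weakly in $W^{1,s}$ for every $s<q$, and uniformly. Hölder's inequality, lower semicontinuity and Korn's inequality show that the limit is admissible in (1.2) for $p$. Hence $\limsup z_{p_j}\le z_p$.

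In the same way, a subsequence of $\tau_{p_j}$ converges weakly in $L^s$ for every $s<r$, to a field $\tau$ with $\|N_p(\tau)\|_r\le z_p$. This field equilibrates $f$ on $\mathcal V$. The space $\mathcal V$ is dense in $V^q$: replace each component $v_i$ by $\operatorname{sign}(v_i)(|v_i|-\epsilon)_+$, which vanishes near $\Gamma_0$, and apply $S_h$. So $\tau\in\Sigma_f$, and $\tau$ is optimal. By (5.1), $T(\tau_{p_j})\to T(\tau)$ along the subsequence.

*Step 4: proof of (ii).* The cases $T=0,1$ are covered by (i), so fix $T\in(0,1)$. In the closed interval with endpoints $p_n'$ and $p_n''$, consider the set of $p$ that admit an optimal stress with $T(\tau_p)\le T$, and the set of $p$ that admit one with $T(\tau_p)\ge T$.

These two sets cover the interval and are closed by Step 3. For large $n$ both are non-empty, by (5.3). They therefore have a common point $p_n$. The set of optimal stresses is convex and $T(\cdot)$ is affine, so some optimal $\tau_{p_n}$ has $T(\tau_{p_n})=T$. By Step 2, the associated designs converge to the design of $\tau^T$. By Proposition 5.2 and (1.6), every IMD solution is of this form. ∎

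## 6. Final remarks and discussion

### 6.1. The $L^p$ cost as a selection criterion

In Theorem 5.5 the vp-IMD design is unique for each $p$, and the domain can be taken arbitrarily $C^\infty$-close to the convex domain $\Omega_0$. Nevertheless, the regularization excludes no solution of the limit problem.

This is not caused by the corners of the norm $N$. Take instead the Euclidean norm, with $\gamma=1$, $E=P$ and $\kappa=0$. Then (2.5) holds for $|\lambda|\le\frac12$, which is all that Lemma 5.1 uses. The arguments concerning stresses in Sections 3 and 5 are otherwise unchanged. Thus the stresses of the system $-\operatorname{div}(\|\varepsilon(v)\|^{q-2}\varepsilon(v))=f$ also oscillate between the tie and the strut as $q\to\infty$. A selection criterion of the kind suggested in [6] therefore needs additional hypotheses in elasticity.

### 6.2. Monotonicity of the vp-IMD compliance

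In the computations of [1, Section 7.2] the vp-IMD compliance decreases with $p$, and an explanation is left open there. Example 4.2 shows that this is not a general law. For a rectangle under a smooth traction, the vp-IMD compliance is strictly larger than $\hat{\mathcal C}_1$ for all $p>1$ close to $1$, while it tends to $\hat{\mathcal C}_1$ as $p\to1$.

### 6.3. The remaining questions

Theorem 5.5 uses a point force and a boundary that is neither convex nor analytic. We have not determined whether the whole family of designs converges for smooth loads, or in convex or analytic domains. Nor do we know whether condition (2.1) can be dropped from Theorem 4.1.
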